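\documentclass[11pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\setlist[enumerate,1]{label=(\roman*)}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\hw}{\widehat{\omega}}
\newcommand{\hm}{\widehat{\mu}}
\newcommand{\hb}{\widehat{\beta}}
\newcommand{\hr}{\widehat{\rho}}
\newcommand{\hd}{\widehat{d}}
\newcommand{\hC}{\widehat{\mathcal{C}}}

\title{Negative transfer in Mallows-type averaging of spatial autoregressive models: a sign dichotomy and an exact logarithmic law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mallows-type parameter-transfer averages a target fit with predictions built from source estimates. We ask how much this can cost when the target model is correctly specified. For linear least squares, the total squared prediction error stays bounded in probability whatever the sources. For the spatial autoregressive model we find a dichotomy. We assume a fixed number of regressors, a symmetric weights matrix, a regular design, and estimates confined to a compact part of the stable parameter region. If the sources agree, with a fixed margin, on the sign of one linear combination of the regression coefficients, the loss stays bounded for any number $K$ of sources. If they are drawn from a density bounded below on a product region that surrounds both the target parameter and the zero regression vector, the loss diverges as soon as $K$ does. Once $K/\log K\gg\log n$, it equals $\{\Lambda+o_p(1)\}\log n$, where $n$ is the target sample size and $\Lambda$ is an explicit ratio of elliptic integrals. The same quantity bounds the regret against the best weights under a misspecified mean, for every $K$. With Gaussian errors and such sources, no procedure has a smaller worst-case constant. A guarded criterion restores the parametric rate, with a regret bound slightly larger than $\log n$.
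\end{abstract}

\section{Introduction}

Regional economic studies often have one sample of interest and many related samples from which only fitted coefficients are available. Jiang, Li and Zhang (2025), henceforth JLZ, use such coefficients through generalized transfer learning based on Mallows model averaging (GTLMMA). Each source estimate is converted into a prediction for the target sample, and these predictions are averaged with the target's own fit. The weights minimize a criterion in the style of Hansen (2007) and Zhang and Yu (2018) that penalizes only the weight on the target fit. The simulations and the house-price application of JLZ use the spatial autoregressive (SAR) model.

The theory of this method, like that of the cross-validation method of Hu and Zhang (2023), has two parts. Under a misspecified target model, the weights are asymptotically optimal. Under a correct one, they concentrate on informative sources, provided the other sources are well separated from the target. We ask a different question: \emph{how much can a correctly specified target lose by transfer?} In linear regression, Mallows averaging keeps the parametric rate (Zhang and Liu, 2019). But GTLMMA averages predictions, and an average of SAR predictions with different spatial coefficients is generally not a SAR prediction. The sources can therefore fit noise that the target model cannot fit, and the criterion does not charge them for it.

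The closest general results concern convex aggregation. In total squared error, the optimal regret over arbitrary dictionaries is of order $K$ for $K\le n^{1/2}$, and at least of order $n^{1/2}$ for larger $K$ (Tsybakov, 2003; see also Lecu\'e, 2013). Oracle inequalities for Mallows averaging have remainders of order $(n\log K)^{1/2}$ (Bellec, 2018) or, with a leading constant above one, $K^2$ (Peng, 2025). These bounds do not decide whether the parametric rate survives for a given model. Recent work on the cost of multi-source adaptation (Chakraborty and Maity, 2026) and on safe shrinkage (Wang and Lin, 2026) combines parameter estimates, so the effect studied here does not arise.

We make three contributions, under the conditions on the design and the estimates given in Section~\ref{sec:theory}. First, we show that the answer depends on signs. Sources that agree on the sign of one coefficient leave the parametric rate intact, however many they are. Sources whose coefficients surround both zero and the target's, throughout the range of spatial coefficients, destroy it, even when their number grows very slowly.

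Second, we find the exact loss when sources of the latter kind are dense enough. It is asymptotic to $\Lambda\log n$, and $\Lambda$ depends on neither the source density nor the eigenvalue density of the weights matrix. We also show that $\Lambda\log n$ bounds the regret under misspecification for every $K$, and that no procedure improves this constant for such sources under Gaussian errors. GTLMMA thus pays the full worst-case price of aggregation even when the target model is exactly right. Third, we give a modified criterion that does not pay this price at the correct model.

Several ingredients are classical. Logarithmic risk is familiar from the estimation of analytic functions (Golubev, Levit and Tsybakov, 1996), and Shah et al.\ (2012) use convex hulls of one-pole functions for system identification. Lemmas~\ref{lem:pot} and \ref{lem:rat} are versions of standard facts about condensers and Zolotarev's problem (Saff and Totik, 1997; Beckermann and Townsend, 2017). Lemma~\ref{lem:trace} is a block analogue of results on rational Ritz values (Beckermann, G\"uttel and Vandebril, 2010). We also borrow the idea of incomplete polynomials (Lorentz, 1977), and a normalization from the theory of mixture likelihood ratios (Aza\"is, Gassiat and Mercadier, 2009). We prove all the versions that we need.

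Section~\ref{sec:model} describes the model and the method, and Section~\ref{sec:theory} states the large sample properties. Section~\ref{sec:ext} gives two extensions, and Section~\ref{sec:disc} concludes. The appendices contain the proofs and verify the assumptions in examples.

\medskip
\noindent\textbf{Notations.} We write $\|\cdot\|$ for the Euclidean or spectral norm, and $\|g\|_J=\sup_{x\in J}\|g(x)\|$. Limits are taken as $n\to\infty$. Positive constants $c,C$ may change from line to line and do not depend on $n$ or $K$.

\section{Model setting and parameter-transfer methodology}\label{sec:model}

\subsection{Model setting}

The target sample has a nonrandom $n\times p$ design $X=(X_1,\dots,X_p)$, with $p$ fixed, and a nonrandom weights matrix $W$. The response is
\[
y=\mu+e,\qquad e=(I_n-\rho_0W)^{-1}\epsilon,\qquad \Omega=\mathrm{Var}(e).
\]
The entries of $\epsilon$ are i.i.d.\ from a fixed law with mean zero, variance $\sigma^2>0$ and finite fourth moment. The working model for the mean is $f(\beta,\rho)=(I_n-\rho W)^{-1}X\beta$.

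The target sample yields an estimate $(\hb_0,\hr_0)$. The $K=K_n$ sources report estimates $(\hb_k,\hr_k)$, $k=1,\dots,K$. These are independent of $y$, so we condition on them and treat them as nonrandom, except in Corollary~\ref{cor}. We need no model for the source data.

For $g:[-1,1]\to\R^p$, define $Tg=\sum_{l=1}^p g_l(W)X_l$. With $\varphi_\rho(x)=(1-\rho x)^{-1}$, we have $f(\beta,\rho)=T(\beta\varphi_\rho)$.

\subsection{GTLMMA and the linear benchmark}

Let $\hm^{(k)}=f(\hb_k,\hr_k)$ and $\hm(\omega)=\sum_{k=0}^K\omega_k\hm^{(k)}$, where $\omega$ ranges over the simplex $\mathcal W$. The GTLMMA weight $\hw$ is any minimizer over $\mathcal W$ of
\[
\hC(\omega)=\|y-\hm(\omega)\|^2+2\omega_0\hd,\qquad
\hd=\tr\{(\partial\hm^{(0)}/\partial y^\top)\widehat\Omega\},
\]
where $\widehat\Omega$ estimates $\Omega$. The loss is $L(\omega)=\|\hm(\omega)-\mu\|^2$, so the parametric rate corresponds to $L=O_p(1)$. The target-only weight is $\omega^\circ=(1,0,\dots,0)^\top$.

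Suppose for a moment that the working model is linear and $\hm^{(0)}$ is the least squares fit. All predictions then lie in the column space of $X$, so
\begin{equation}\label{eq:lin}
\hC(\omega)=\|y-\hm^{(0)}\|^2+\|\hm^{(0)}-\hm(\omega)\|^2+2\omega_0\hd .
\end{equation}
Comparing $\hw$ with $\omega^\circ$ gives $\|\hm(\hw)-\hm^{(0)}\|^2\le2\hd$. Hence no collection of sources can change the rate in this model.

\section{Large sample properties}\label{sec:theory}

The following two assumptions are used throughout.

\begin{assumption}\label{a1}\leavevmode
\begin{enumerate}
\item $W$ is symmetric, its eigenvalues lie in a fixed interval $E=[a,1]$ with $-1\le a<0$, and $\|X\|^2=O(n)$.
\item There are $c,\kappa>0$ such that, for large $n$, $\|Tg\|\ge c\,n^{1/2}m^{-\kappa}\|g\|_E$ whenever $1\le m\le(\log n)^2$ and $g$ is an $\R^p$-valued polynomial of degree at most $m$.
\end{enumerate}
\end{assumption}

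Part (ii) says that the spatial lags $X,WX,\dots,W^mX$ are not degenerate. It forces the spectrum to fill $E$, and it excludes a regressor that is an eigenvector of $W$. Appendix~\ref{app:ver} verifies it for centered i.i.d.\ regressors on periodic lattices.

\begin{assumption}\label{a2}
There are a fixed $b>0$ and a fixed interval $\I=[r_1,r_2]\subset(-1,1)$ with $r_1<\rho_0<r_2$ such that all source estimates lie in $\{\|\beta\|\le b\}\times\I$. The target estimate lies in this set with probability tending to one, and $\hd=O_p(1)$.
\end{assumption}

The bound on $\hd$ holds when the Jacobian has bounded rank and norm and $\|\widehat\Omega\|=O_p(1)$. Appendix C.2 of JLZ gives conditions for this in the case of maximum likelihood.

\subsection{Loss under a correctly specified target}

\begin{assumption}\label{a3}
$\mu=f(\beta_0,\rho_0)$ for a fixed $\beta_0$, and $(\hb_0,\hr_0)-(\beta_0,\rho_0)=O_p(n^{-1/2})$.
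\end{assumption}

This is the usual rate of the likelihood and two-stage least squares estimators (Lee, 2004; Kelejian and Prucha, 1998). It gives $L(\omega^\circ)=O_p(1)$. The next assumption describes sources that disagree in sign.

\begin{assumption}\label{a4}
There are a fixed compact convex set $B\subset\R^p$, with $0$ and $\beta_0$ in its interior, and numbers $0<h_n\le r_2-r_1$, such that for every closed interval $J\subset\I$ of length $h_n$,
\[
B\subset\mathrm{conv}\{\hb_k:\ k\ge1,\ \hr_k\in J\}.
\]
\end{assumption}

Regularly placed sources achieve $h_n$ of order $1/K$, and random ones achieve order $\log K/K$.

\begin{theorem}\label{t1}
Let Assumptions \ref{a1}--\ref{a3} hold.
\begin{enumerate}
\item Suppose that $v^\top\hb_k\ge c_0$ for all $k\ge1$, where $v\in\R^p$ and $c_0>0$ are fixed. Then $L(\hw)=O_p(1)$ for every sequence $K_n$.
\item Suppose that Assumption \ref{a4} holds with $h_n\log K\to0$. Then, with probability tending to one,
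\[
c\min(h_n^{-1},\log n)\le L(\hw)\le C\min(K,\log n).
\]
\end{enumerate}
\end{theorem}

In part (i), one shared sign protects the whole prediction. The other coefficients may disagree arbitrarily, and the target need not share the sign. In part (ii), the ratio of the GTLMMA loss to the target-only loss diverges in probability.

To state the exact loss, define
\begin{gather*}
D(x)=|(x-a)(1-x)(1-r_1x)(1-r_2x)|,\\
\widetilde D(\rho)=|(1-a\rho)(1-\rho)(\rho-r_1)(\rho-r_2)|,\\
A=\int_a^1\frac{dx}{\sqrt{D(x)}},\qquad A'=\int_{r_2}^1\frac{d\rho}{\sqrt{\widetilde D(\rho)}},\qquad \gamma=\frac{\pi A'}{A},
\end{gather*}
and
\begin{equation}\label{eq:Lambda}
\Lambda=\frac{p\sigma^2}{2\pi A'}\int_a^1\frac{dx}{(1-\rho_0x)^2\sqrt{D(x)}} .
\end{equation}

\begin{theorem}\label{t2}
If Assumptions \ref{a1}--\ref{a4} hold with $h_n\log n\to0$, then
\[
L(\hw)=\{\Lambda+o_p(1)\}\log n .
\]
\end{theorem}

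For example, let $a=-1$, $\rho_0=0$ and $\I=[-r,r]$. Then $\Lambda=p\sigma^2\mathsf K(r)/\{\pi\mathsf K(\sqrt{1-r^2})\}$, where $\mathsf K$ is the complete elliptic integral of the first kind. This equals $p\sigma^2/\pi$ at $r=2^{-1/2}$ and diverges as $r\to1$.

The intuition is as follows. Sources of opposite signs cancel, which leaves the average free to move around $\mu$. For each regressor, it can move a distance of about $n^{1/2}\exp(-\gamma j)$ in the $j$th of a sequence of directions. It fits the noise in the $p\log n/(2\gamma)$ directions where this distance exceeds one.

Assumption~\ref{a4} survives the addition of further sources, so even a source that reports $(\beta_0,\rho_0)$ exactly does not reduce the loss. Nor does a heavier penalty. The proof of the lower bound applies when $\hd$ is replaced by any quantity of size $n^{o(1)}$, such as $\hd\log n$. There is no conflict with the weight consistency theorem of JLZ. Its Assumption 8 keeps averages of uninformative sources far from $\mu$, whereas here such averages can come within $O(1)$ of $\mu$.

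\begin{corollary}\label{cor}
Let Assumptions \ref{a1}--\ref{a3} hold. Suppose that the source estimates are i.i.d.\ from a fixed density that is supported on $B_1\times\I$ and bounded away from zero there. Here $B_1$ is compact and convex, with $\beta_0$ in its interior.
\begin{enumerate}
\item If $0\notin B_1$, then $L(\hw)=O_p(1)$ for every sequence $K_n$.
\item If $0$ is interior to $B_1$ and $K\to\infty$, then $c\min(K/\log K,\log n)\le L(\hw)\le C\min(K,\log n)$ with probability tending to one. If also $K/\log K\gg\log n$, then $L(\hw)=\{\Lambda+o_p(1)\}\log n$.
\end{enumerate}
\end{corollary}

\subsection{Asymptotic optimality}

We now let the mean be arbitrary.

\begin{theorem}\label{t3}
Let Assumptions \ref{a1} and \ref{a2} hold.
\begin{enumerate}
\item For any sequences of means $\mu$ and source numbers $K_n$,
\[
L(\hw)\le\min_{\omega\in\mathcal W}L(\omega)+\{\Lambda+o_p(1)\}\log n .
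\]
\item Suppose also that $\epsilon$ is Gaussian and that Assumption \ref{a4} holds with $h_n\log n\to0$. For every estimator sequence $\widetilde\mu$ and every $\varepsilon>0$,
\[
\sup_{\|\mu-f(\beta_0,\rho_0)\|\le(\log n)^2}
\Pr_\mu\Big\{\|\widetilde\mu-\mu\|^2-\min_{\omega\in\mathcal W}L(\omega)\ge(1-\varepsilon)\Lambda\log n\Big\}\to1 .
\]
\end{enumerate}
\end{theorem}

By part (i), GTLMMA is asymptotically optimal in loss whenever the oracle loss grows faster than $\log n$. Theorem 2 of JLZ, which is stated for the risk and for general models, requires the oracle risk to grow faster than $Kn^{1/2}$. Part (i) also shows that Theorem~\ref{t2} describes the worst possible sources. Part (ii) shows that no procedure has a smaller worst-case constant.

\section{Extensions}\label{sec:ext}

\subsection{A guarded criterion}

The logarithm is unavoidable in the worst case, but it need not be paid at the correct model. Take $\tau_n$ with $\tau_n/\log n\to\infty$, and let $\check\omega$ solve the convex program
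\[
\min_{\omega\in\mathcal W}\ \|\hm^{(0)}-\hm(\omega)\|^2+2\omega_0\hd
\quad\text{subject to}\quad \hC(\omega)\le\hC(\hw)+\tau_n .
\]
By \eqref{eq:lin}, this returns the GTLMMA weights for linear least squares. It uses the same source summaries as GTLMMA.

\begin{theorem}\label{t4}
Under Assumptions \ref{a1} and \ref{a2}, $L(\check\omega)\le\min_{\omega\in\mathcal W}L(\omega)+\{1+o_p(1)\}\tau_n$. If Assumption \ref{a3} also holds, then $\|\hm(\check\omega)-\hm^{(0)}\|^2\le2|\hd|$ with probability tending to one, and so $L(\check\omega)=O_p(1)$. Neither statement restricts the number or the signs of the sources.
\end{theorem}

\subsection{Row-normalized weights}

Suppose that $W$ is only similar to a symmetric matrix, through a matrix with bounded condition number. An example is the row normalization of a symmetric matrix with comparable row sums. Keep the rest of Assumption~\ref{a1}. Then Theorems~\ref{t1} and \ref{t4} remain true, Theorem~\ref{t3}(i) holds with some constant in place of $\Lambda$, and Theorem~\ref{t2} holds up to constant factors.

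To see this, note that those proofs use symmetry in two ways. One is the bound $\|g(W)\|\le\|g\|_E$, which now holds up to a constant. The other is Lemma~\ref{lem:trace}, whose last statement is replaced by $cN\le\|P_Ne\|^2\le CN$ with probability tending to one. This follows from \eqref{eq:facts}, since the eigenvalues of $\Omega$ are bounded above and below.

\section{Discussion}\label{sec:disc}

Averaging the predictions of a nonlinear model amounts to estimation over its convex hull. For the SAR model, the signs of the source coefficients decide whether that hull has bounded or logarithmic effective dimension near the truth.

Our results concern the in-sample loss, hold in probability, and keep $p$ fixed. Theorems~\ref{t1}(i) and \ref{t4} preserve the rate of the target-only fit, but we do not claim that they give dominance over it. We have not treated the case where $0$ lies on the boundary of $B_1$, or the exact constant when $K$ is proportional to $\log n$. Finite-sample accuracy of the logarithmic law also remains to be studied.

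\appendix
\section{Supporting lemmas}

Throughout, Assumptions \ref{a1} and \ref{a2} hold, and we work on the event that the target estimate lies in $\{\|\beta\|\le b\}\times\I$. Put $r=\max(|r_1|,|r_2|)$. We have $\|Tg\|\le Cn^{1/2}\|g\|_E$. For a nonrandom $n\times p$ matrix $M$ and a nonrandom orthogonal projection $\Pi$ of rank $d$, the moment conditions give
\begin{equation}\label{eq:facts}
\mathbb E\|M^\top e\|\le C\|M\|,\qquad
\mathbb E\|\Pi e\|^2=\tr(\Pi\Omega)\le Cd,\qquad
\mathrm{Var}\|\Pi e\|^2\le Cd .
\end{equation}

Let $\nu$ have density $D^{-1/2}/A$ on $E$, and let $\widetilde\nu$ have density $\widetilde D^{-1/2}/A$ on $\I$. Their potentials $U(z)=\int\log|z-s|\,d\nu(s)$ and $\widetilde U(z)=\int\log|z-t|\,d\widetilde\nu(t)$ are continuous on $\mathbb C$, because the densities belong to $L^{3/2}$.

\begin{lemma}\label{lem:pot}
Both $\nu$ and $\widetilde\nu$ are probability measures. There are constants with $\gamma_1+\gamma_2=\gamma$ such that, for $x\in E$ and $\rho\in\I$,
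\[
U(x)-\int\log(1-tx)\,d\widetilde\nu(t)=-\gamma_1,\qquad
\widetilde U(\rho)-\int\log(1-\rho s)\,d\nu(s)=-\gamma_2 .
\]
\end{lemma}

\begin{proof}
Let $F=\{1/t:t\in\I,\ t\ne0\}$ and
\[
\psi(z)=\frac{\pi}{A\sqrt{(z-a)(z-1)}\sqrt{(1-r_1z)(1-r_2z)}} .
\]
The first root is cut along $E$ and is asymptotic to $z$ at infinity. The second is cut along $F$ and equals one at zero. The boundary values of $\psi$ from above are $-i|\psi|$ on $E$ and $i|\psi|$ on $F$, and $\psi(z)=O(|z|^{-3/2})$ at infinity. Cauchy's formula, with the substitution $s=1/t$ on $F$, gives
\[
\psi(z)=\int\frac{d\nu(s)}{z-s}-\int\frac{d\widetilde\nu(t)}{z-1/t}.
\]
Multiplying by $z$ and letting $z\to i\infty$ shows that $\widetilde\nu(\I)=\nu(E)=1$.

The continuous function $u(z)=U(z)-\int\log|1-tz|\,d\widetilde\nu(t)$ has horizontal derivative $\mathrm{Re}\,\psi$ off the cuts. It is therefore constant on $E$, say $-\gamma_1$, and locally constant on $F$. The function $u(1/\rho)=\int\log|1-\rho s|\,d\nu(s)-\widetilde U(\rho)$ is continuous through $\rho=0$, so it equals a constant $\gamma_2$ on $\I$. On $(r_2,1)$ its derivative is $-\pi\widetilde D(\rho)^{-1/2}/A$. Integrating gives $\gamma_2+\gamma_1=\pi A'/A$.
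\end{proof}

In the remaining lemmas, $N\to\infty$ with $N=O(\log n)$. Let $x_i$ and $t_i$, $i=1,\dots,N$, be the $(i-1/2)/N$ quantiles of $\nu$ and $\widetilde\nu$. Define
\[
Q_N(x)=\prod_i(1-t_ix),\qquad Z_N(x)=\prod_i\frac{x-x_i}{1-t_ix},\qquad
\widetilde Z_N(\rho)=\prod_i\frac{\rho-t_i}{1-\rho x_i}.
\]
Let $\mathcal R_N=\mathrm{span}(\varphi_{t_1},\dots,\varphi_{t_N})=\{q/Q_N:\deg q<N\}$.

\begin{lemma}\label{lem:rat}\leavevmode
\begin{enumerate}
\item $\|Z_N\|_E\le\exp\{-\gamma_1N+o(N)\}$ and $\|\widetilde Z_N\|_\I\le\exp\{-\gamma_2N+o(N)\}$. For every $\rho\in\I$, $\varphi_\rho-\widetilde Z_N(\rho)Z_N\varphi_\rho\in\mathcal R_N$.
\item Uniformly over $g=\sum_ic_i\varphi_{t_i}$ with $c_i\in\R^p$,
\[
\sum_i\|c_i\|\le\exp\{\gamma N+o(N)\}\|g\|_E,\qquad \|Tg\|\ge c\,n^{1/2}N^{-\kappa}\|g\|_E .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The empirical measures of the nodes converge weakly to $\nu$ and $\widetilde\nu$. By Lemma~\ref{lem:pot},
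\begin{equation}\label{eq:Q}
N^{-1}\log Q_N\to U+\gamma_1\quad\text{uniformly on }E.
\end{equation}
For $\varepsilon>0$, the averages $N^{-1}\sum_i\log\max(|x-x_i|,\varepsilon)$ converge uniformly on $E$. By Dini's theorem, their limits decrease uniformly to $U$ as $\varepsilon\downarrow0$. This bounds $Z_N$, and $\widetilde Z_N$ is treated in the same way. The polynomial $Q_N(x)-\widetilde Z_N(\rho)\prod_i(x-x_i)$ vanishes at $x=1/\rho$, and has degree below $N$ if $\rho=0$. Dividing it by $(1-\rho x)Q_N(x)$ gives the last claim.

(ii) Lagrange interpolation gives $g(x)=\sum_jg(x_j)Z_N(x)/\{Z_N'(x_j)(x-x_j)\}$. Put $x=1/\rho$. Then $Z_N(1/\rho)=1/\widetilde Z_N(\rho)$ and $\rho^{-1}g(1/\rho)=\sum_ic_i/(\rho-t_i)$. Taking residues yields
\[
c_i=\sum_j\frac{g(x_j)}{Z_N'(x_j)\widetilde Z_N'(t_i)(1-t_ix_j)} .
\]
Each interval between consecutive $x_i$ has $\nu$-mass $1/N$, and on it $\log|x_j-s|$ is largest at the endpoint farther from $x_j$. Hence
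\[
\sum_{i\ne j}\log|x_j-x_i|\ge N\int_{x_1}^{x_N}\log|x_j-s|\,d\nu(s)\ge NU(x_j)-\log2 .
\]
With \eqref{eq:Q}, this gives $|Z_N'(x_j)|\ge\exp\{-\gamma_1N-o(N)\}$. Likewise $|\widetilde Z_N'(t_i)|\ge\exp\{-\gamma_2N-o(N)\}$, and the first bound follows.

The Taylor polynomial of $g$ of degree $m$ has error at most $Cr^m\sum_i\|c_i\|$ on $E$. If $m$ is a large multiple of $N$, this is at most $\exp(-N)\|g\|_E$. Applying Assumption~\ref{a1}(ii) to that polynomial gives the second bound.
\end{proof}

Let $V_N=T(\mathcal R_N^p)$, which has dimension $Np$ by Lemma~\ref{lem:rat}(ii). Let $P_N$ be the orthogonal projection onto $V_N$, and let $W_N$ be $P_NW$ restricted to $V_N$.

\begin{lemma}\label{lem:trace}
For continuous $\phi$ on $E$, both $(Np)^{-1}\tr\,\phi(W_N)$ and $(Np)^{-1}\tr\{P_N\phi(W)\}$ converge to $\int\phi\,d\nu$. Moreover, $\|P_Ne\|^2=\{2\gamma\Lambda+o_p(1)\}N$.
\end{lemma}

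\begin{proof}
Put $\widetilde X=Q_N(W)^{-1}X$. The columns of $W^j\widetilde X$, $0\le j<N$, form a basis of $V_N$. Write $P_NW^N\widetilde X=\sum_{j<N}W^j\widetilde XM_j$ with $p\times p$ matrices $M_j$. In this basis $W_N$ is a block companion matrix, so its characteristic polynomial is $\chi=\det\Psi$, where $\Psi(z)=z^NI_p-\sum_{j<N}z^jM_j$.

Let $\iota_l$ be the $l$th coordinate vector and $g_l=\Psi\iota_l/Q_N$. Then $Tg_l$ is orthogonal to $V_N$ and $g_l-Z_N\iota_l\in\mathcal R_N^p$. It follows that $T(g_l-Z_N\iota_l)=-P_NT(Z_N\iota_l)$. Lemma~\ref{lem:rat}(ii) now gives $\|g_l\|_E\le CN^\kappa\|Z_N\|_E$. By Hadamard's inequality, Lemma~\ref{lem:rat}(i) and \eqref{eq:Q},
\[
(Np)^{-1}\log|\chi|-U\le o(1)\quad\text{uniformly on }E.
\]
The zeros of $\chi$ lie in $E$. The left side is therefore harmonic off $E$ and vanishes at infinity, and the maximum principle extends the bound to $\mathbb C$.

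Let $\nu'$ be any weak limit of the eigenvalue distribution of $W_N$. The function $\int\log|z-s|\,d(\nu'-\nu)(s)$ is harmonic and nonpositive off $E$, and it is zero at infinity. So it vanishes identically. Its expansion at infinity shows that $\nu'$ and $\nu$ have the same moments, which proves the first limit.

The basis also shows that $(I_n-P_N)WP_N$ has rank at most $p$. Thus $P_NW^jP_N-(P_NWP_N)^j$ has rank at most $jp$ and norm at most two. This gives the second limit for polynomials, and then for continuous $\phi$. Finally, $\Omega=\sigma^2\varphi_{\rho_0}^2(W)$ and $p\sigma^2\int\varphi_{\rho_0}^2\,d\nu=2\gamma\Lambda$, so the last claim follows from \eqref{eq:facts}.
\end{proof}

Fix $\eta\in(0,1)$, and let $P_+$ denote $P_N$ for $N=\lceil(1+\eta)\log n/(2\gamma)\rceil$. By Lemma~\ref{lem:trace},
\begin{equation}\label{eq:Pplus}
\|P_+e\|^2=\{1+\eta+o_p(1)\}\Lambda\log n .
\end{equation}

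\begin{lemma}\label{lem:outer}
Let $\mathcal H$ be the convex hull of $\{f(\beta,\rho):\|\beta\|\le b,\ \rho\in\I\}$. Uniformly over $z,z'\in\mathcal H$,
\[
\ip{e}{z-z'}\le\|P_+e\|\,\|z-z'\|+o_p(1).
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:rat}(i), $(I_n-P_+)f(\beta,\rho)=\widetilde Z_N(\rho)(I_n-P_+)\sum_{j\ge0}\rho^jW^jZ_N(W)X\beta$. Therefore, by \eqref{eq:facts},
\[
\mathbb E\sup_{z\in\mathcal H}|\ip{(I_n-P_+)e}{z}|\le Cn^{1/2}\|Z_N\|_E\|\widetilde Z_N\|_\I\sum_jr^j\le n^{-\eta/2+o(1)} .
\]
Apply the Cauchy--Schwarz inequality to the remaining term $\ip{P_+e}{z-z'}$.
\end{proof}

The next lemma shows that nonnegative source weights can imitate small signed perturbations of the target.

\begin{lemma}\label{lem:moment}
Let Assumption \ref{a4} hold. For every $\theta>0$ there are $m_\theta,c_\theta>0$ with the following property. Suppose that $m\ge m_\theta$ and $mh_n\le c_\theta$, and take finitely many $(c_i,s_i)\in\R^p\times\I$ with $\sum_i\|c_i\|\le\exp(-\theta m)$. Then there is a probability vector $(w_1,\dots,w_K)$ such that
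\[
\sum_{k=1}^Kw_k\hb_k\hr_k^{\,j}=\beta_0\rho_0^j+\sum_ic_is_i^j,\qquad j=0,\dots,m .
\]
\end{lemma}

\begin{proof}
By the separating hyperplane theorem, it suffices to show that every nonzero $\R^p$-valued polynomial $F$ of degree at most $m$ satisfies
\begin{equation}\label{eq:sep}
\max_{k\ge1}\hb_k^\top F(\hr_k)-\beta_0^\top F(\rho_0)\ge\exp(-\theta m)\|F\|_\I .
\end{equation}

\emph{Step 1: damping the endpoints.} Choose an increasing polynomial $\phi$ from $\I$ onto $[0,1]$ with $\phi(\rho_0)=1/2$. With $s=(\rho-r_1)/(r_2-r_1)$, a suitable convex combination of $s^j$ and $1-(1-s)^j$ will do for large $j$. Then $q=4\phi(1-\phi)$ lies in $[0,1]$ on $\I$, vanishes there only at the endpoints, and equals one at $\rho_0$.

By Chebyshev's growth bound for polynomials, there is a closed interval $\I'$ in the interior of $\I$, depending only on $\theta$, such that $\|F\|_\I\le\exp(\theta m/3)\|F\|_{\I'}$. Choose $\varepsilon\in(0,1)$ with $(\min_{\I'}q)^{2\varepsilon}\ge\exp(-\theta/3)$. Put $l=\lceil\varepsilon m\rceil$ and $G=q^lF$. Then $G$ has degree at most $M=(1+\deg q)m$, and for large $m$,
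\begin{equation}\label{eq:G}
\|G\|_\I\ge\exp(-2\theta m/3)\|F\|_\I .
\end{equation}

\emph{Step 2: locating the maximum.} Let $H(v)=\max_{\beta\in B}\beta^\top v$. Since $0$ and $\beta_0$ are interior to $B$, there is $\alpha\in(0,1/2)$ such that, for all $v$,
\[
\alpha\|v\|\le H(v)\le\|v\|/\alpha,\qquad \beta_0^\top v\le(1-2\alpha)H(v).
\]
Let $\rho^*$ maximize $H(G(\rho))$ on $\I$, with value $H^*$. Then $H^*\ge\alpha\|G\|_\I$ and $\|G(\rho^*)\|\ge\alpha^2\|G\|_\I$.

Parametrize $\I$ affinely by $\cos\vartheta$. Then $G$ is a trigonometric polynomial of degree at most $M$, with zeros of order at least $2l$ at $0$ and $\pi$. By Taylor's theorem and Bernstein's inequality, its norm at angular distance $\vartheta$ from either zero is at most
\[
\frac{(M\vartheta)^{2l}}{(2l)!}\|G\|_\I\le\Big(\frac{3M\vartheta}{2l}\Big)^{2l}\|G\|_\I .
\]
The angular distance of $\rho^*$ from the endpoints is thus at least $2l\alpha^{1/l}/(3M)$, which is bounded below in terms of $\theta$. Bernstein's inequality then gives $\|G'\|\le C_\theta m\|G\|_\I$ within a fixed distance of $\rho^*$.

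\emph{Step 3: choosing a source.} Take an interval $J\subset\I$ of length $h_n$ containing $\rho^*$. By Assumption~\ref{a4}, some source with $\hr_k\in J$ has $\hb_k^\top G(\rho^*)\ge H^*$. For small $c_\theta$,
\[
\hb_k^\top G(\hr_k)\ge H^*-bC_\theta c_\theta\|G\|_\I\ge(1-\alpha)H^*>0 .
\]
Since $0\le q\le1$, also $\hb_k^\top F(\hr_k)\ge(1-\alpha)H^*$. On the other hand, $\beta_0^\top F(\rho_0)=\beta_0^\top G(\rho_0)\le(1-2\alpha)H^*$. The left side of \eqref{eq:sep} is therefore at least $\alpha^2\|G\|_\I$. Now \eqref{eq:G} gives \eqref{eq:sep} for large $m$.
\end{proof}

Put $\lambda=\log(1/r)$, $m^*=\lfloor\log n/(2\lambda)\rfloor$ and $\mu_0=f(\beta_0,\rho_0)$.

\begin{lemma}\label{lem:inner}
Let Assumption \ref{a4} hold, and fix $\eta\in(0,1)$. Let $m\to\infty$ with $m\le m^*$ and $mh_n\le c_{\eta\lambda/4}$. Put
\[
t=n^{-1/2}\exp(\lambda m)\le1,\qquad N=\lfloor(1-\eta)\lambda m/\gamma\rfloor .
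\]
For large $n$ and every $u\in V_N$ with $\|u\|\le\exp(\eta\lambda m/2)$, some convex combination $z$ of the source predictions satisfies $t(z-\mu_0)=u+\xi$. Here $\|\xi\|\le C$ and $|\ip e\xi|=O_p(1)$, uniformly in $u$.
\end{lemma}

\begin{proof}
Write $u/t=T(\sum_ic_i\varphi_{t_i})$. By Lemma~\ref{lem:rat}(ii), for large $n$,
\[
\sum_i\|c_i\|\le\exp\{\gamma N+o(N)-\lambda m\}\|u\|\le\exp(-\eta\lambda m/4).
\]
Take the weights of Lemma~\ref{lem:moment} with $s_i=t_i$. Expand each resolvent in powers of $W$. The terms of order at most $m$ cancel, so $\xi=t\sum_{j>m}W^jXa_j$ with $\|a_j\|\le(2b+1)r^j$. Since $tn^{1/2}r^m=1$, we get $\|\xi\|\le C$. Also $|\ip e\xi|\le Ct\sum_{j>m}r^j\|(W^jX)^\top e\|$, which has bounded expectation by \eqref{eq:facts}.
\end{proof}

\section{Proofs of the main results}

Write $\Delta=\hm(\hw)-\mu$ and $\Delta_0=\hm^{(0)}-\mu$. The first-order condition for $\hw$ gives
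\begin{equation}\label{eq:foc}
\ip{e-\Delta}{\hm(\omega)-\hm(\hw)}\le|\hd|\qquad\text{for all }\omega\in\mathcal W .
\end{equation}
Under Assumption~\ref{a3}, $\Delta_0=\sum_jW^jX(\hb_0\hr_0^{\,j}-\beta_0\rho_0^j)$. The $j$th coefficient has norm at most $(j+1)r^jO_p(n^{-1/2})$, uniformly in $j$. Hence \eqref{eq:facts} gives, for any nonrandom orthogonal projection $\Pi'$, including the identity,
\begin{equation}\label{eq:D0}
\|\Delta_0\|+|\ip{\Pi'e}{\Delta_0}|=O_p(1).
\end{equation}
The inequality $\hC(\hw)\le\hC(\omega^\circ)$ then yields
\begin{equation}\label{eq:basic}
\|\Delta\|^2\le2\ip e\Delta+O_p(1).
\end{equation}

\begin{proof}[Proof of Theorem \ref{t1}(i)]
We use the identity
\[
\varphi_\rho(x)=\varphi_{\rho_0}(x)+(\rho-\rho_0)x\varphi_{\rho_0}(x)^2+(\rho-\rho_0)^2x^2\varphi_{\rho_0}(x)^2\varphi_\rho(x).
\]
Because $(\rho-\rho_0)^2\ge0$, every convex combination $z$ of the source predictions satisfies $z-\mu=sTg$ for some $s\ge0$ and $g\in\mathcal G$. The class $\mathcal G$ consists of the functions
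\[
g(x)=\varphi_{\rho_0}(x)^2\Big\{(1-\rho_0x)a_0+xa_1+a_2x^2\int\beta\varphi_\rho(x)\,d\varpi(\beta,\rho)\Big\},
\]
where $a_0,a_1\in\R^p$, $a_2\ge0$, $\|a_0\|+\|a_1\|+a_2=1$, and $\varpi$ is a probability measure on $\{\|\beta\|\le b,\ v^\top\beta\ge c_0\}\times\I$.

This class is compact in $\|\cdot\|_E$, as a continuous image of a compact set. It does not contain zero. Indeed, if $g$ vanishes on $E$, its first three Taylor coefficients at zero give $a_0=0$, $a_1=0$ and $a_2\int\beta\,d\varpi=0$. Since $\int v^\top\beta\,d\varpi\ge c_0$, also $a_2=0$, which contradicts the normalization. Thus $\inf_{\mathcal G}\|g\|_E>0$.

For fixed $\bar r\in(r,1)$, the $j$th Taylor coefficient of any $g\in\mathcal G$ has norm at most $C\bar r^j$. Truncating at a large fixed degree and using Assumption~\ref{a1}(ii) gives $\inf_{\mathcal G}\|Tg\|\ge cn^{1/2}$. By \eqref{eq:facts}, $\mathbb E\sup_{\mathcal G}|\ip e{Tg}|\le Cn^{1/2}$. Hence $|\ip e{z-\mu}|\le O_p(1)\|z-\mu\|$ uniformly in $z$.

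Now $\Delta=\hw_0\Delta_0+(1-\hw_0)(z-\mu)$ for some such $z$. By \eqref{eq:D0}, $\ip e\Delta\le O_p(1)(1+\|\Delta\|)$, and \eqref{eq:basic} gives $\|\Delta\|=O_p(1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}(i)]
For any $\omega$, put $\delta=\hm(\hw)-\hm(\omega)$. By \eqref{eq:foc} and Lemma~\ref{lem:outer}, uniformly in $\omega$,
\[
L(\hw)-L(\omega)=2\ip\Delta\delta-\|\delta\|^2\le2|\hd|+2\ip e\delta-\|\delta\|^2\le\|P_+e\|^2+O_p(1).
\]
The claim follows from \eqref{eq:Pplus}, since $\eta$ is arbitrary.
\end{proof}

\begin{proof}[Proof of Theorems \ref{t1}(ii) and \ref{t2}]
In both cases $h_n\to0$, so $K\to\infty$.

\emph{Upper bounds.} Let $\Pi$ project onto the span of $\hm^{(k)}-\mu$, $k=1,\dots,K$. Then $\ip e\Delta=\ip{\Pi e}\Delta+\hw_0\ip{(I_n-\Pi)e}{\Delta_0}$. Put $S=\min(\|\Pi e\|,\|P_+e\|)$. Since $\mu\in\mathcal H$, Lemma~\ref{lem:outer} and \eqref{eq:D0} give
\begin{equation}\label{eq:S}
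\ip e\Delta\le S\|\Delta\|+O_p(1).
\end{equation}
By \eqref{eq:facts}, $S^2\le C\min(K,\log n)$ with probability tending to one. Together with \eqref{eq:basic}, this proves the upper bound in Theorem~\ref{t1}(ii). The upper bound in Theorem~\ref{t2} follows from Theorem~\ref{t3}(i) and $L(\omega^\circ)=O_p(1)$.

\emph{Lower bounds.} Take $\eta,m,t,N$ as in Lemma~\ref{lem:inner}. Put $R=\exp(\eta\lambda m/3)$ and $u=RP_Ne$. Since $\|P_Ne\|^2=O_p(m)$, the lemma applies to $u$ with probability tending to one. Give weight $1-t$ to the target fit and weight $t$ to the resulting combination $z$. This defines $\omega\in\mathcal W$ with
\[
\hm(\omega)-\mu=RP_Ne+\xi',\qquad \xi'=\xi+(1-t)\Delta_0,\qquad \|\xi'\|+|\ip e{\xi'}|=O_p(1).
\]
Insert this $\omega$ in \eqref{eq:foc} and use \eqref{eq:S}:
\begin{align*}
R\{\|P_Ne\|^2-\ip\Delta{P_Ne}\}
&\le|\hd|+\ip e\Delta-\|\Delta\|^2+\ip\Delta{\xi'}-\ip e{\xi'}\\
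&\le|\hd|+S^2+O_p(1).
\end{align*}
Because $2\ip\Delta{P_Ne}\le\|\Delta\|^2+\|P_Ne\|^2$, we obtain
\begin{equation}\label{eq:low}
L(\hw)\ge\|P_Ne\|^2-2R^{-1}\{|\hd|+S^2+O_p(1)\}.
\end{equation}
By Lemma~\ref{lem:trace}, $\|P_Ne\|^2=\{1-\eta+o_p(1)\}2\lambda m\Lambda$.

For Theorem~\ref{t2}, take $m=m^*$, which is allowed because $h_n\log n\to0$. Then $R\ge cn^{\eta/6}$, so the last term in \eqref{eq:low} is $o_p(1)$. This remains true if $|\hd|\le n^{o(1)}$. Hence $L(\hw)\ge\{1-\eta+o_p(1)\}\Lambda\log n$ for every $\eta$.

For Theorem~\ref{t1}(ii), take $\eta=1/2$ and $m=\min(m^*,\lfloor c_{\lambda/8}/h_n\rfloor)$. Since $h_n\log K\to0$, we have $R\gg\min(K,\log n)$. The last term in \eqref{eq:low} is again $o_p(1)$, and $L(\hw)\ge cm$ with probability tending to one.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}(ii)]
Take $m=m^*$ in Lemma~\ref{lem:inner}, so that $r\le t\le1$. Let the columns of $\Gamma$ be an orthonormal basis of $V_N$. Give the mean the prior $\mu=\mu_0+\Gamma\zeta$, where $\zeta$ has i.i.d.\ centered Gaussian entries of variance $\log n$. With probability tending to one, $\|\zeta\|\le(\log n)^2$. On that event, the lemma with $u=t\Gamma\zeta$ gives $\min_\omega L(\omega)\le C$.

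The posterior of $\zeta$ is Gaussian with covariance
\[
\Sigma=\{\sigma^{-2}\Gamma^\top(I_n-\rho_0W)^2\Gamma+(\log n)^{-1}I_{Np}\}^{-1},
\]
which has bounded norm. In this basis, $\Gamma^\top(I_n-\rho_0W)^2\Gamma$ differs from $(I_{Np}-\rho_0W_N)^2$ by $\rho_0^2\Gamma^\top W(I_n-P_N)W\Gamma$, which has rank at most $p$. Lemma~\ref{lem:trace} therefore gives
\[
\tr\,\Sigma=\sigma^2\tr\,\varphi_{\rho_0}^2(W_N)+O(1)=\{1-\eta+o(1)\}\Lambda\log n .
\]
By the inequality of Anderson (1955), among Euclidean balls of a given radius, the one centered at the mean has the largest Gaussian probability. So $\|\widetilde\mu-\mu\|^2$ is stochastically at least $\|\Sigma^{1/2}\zeta'\|^2$, with $\zeta'$ standard Gaussian. The latter has mean $\tr\,\Sigma$ and variance $O(\log n)$. Taking $\eta<\varepsilon$ shows that the probability in the theorem, averaged over the prior, tends to one.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t4}]
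Let $\omega^*$ minimize $L$, and put $\mathcal E=L(\check\omega)-L(\omega^*)$. Since $\hm(\omega^*)$ is the projection of $\mu$ onto a convex set containing $\hm(\check\omega)$, we have $\|\hm(\check\omega)-\hm(\omega^*)\|^2\le\mathcal E$. The inequality $\hC(\check\omega)\le\hC(\omega^*)+\tau_n$ and Lemma~\ref{lem:outer} give
\[
\mathcal E\le\tau_n+2|\hd|+2\|P_+e\|\mathcal E^{1/2}+o_p(1).
\]
As $\|P_+e\|^2=o_p(\tau_n)$, the first claim follows.

Under Assumption~\ref{a3}, \eqref{eq:D0} and Lemma~\ref{lem:outer} give
\[
\hC(\omega^\circ)-\hC(\hw)\le2\ip e\Delta-\|\Delta\|^2+O_p(1)\le\|P_+e\|^2+O_p(1)=o_p(\tau_n).
\]
Thus $\omega^\circ$ is feasible with probability tending to one. Comparing the objective at $\check\omega$ and at $\omega^\circ$ gives the second claim.
\end{proof}

\section{Additional details on assumptions}\label{app:ver}

\noindent\textbf{Assumption \ref{a1}.} Let $W$ be symmetric with spectrum in $E$. Suppose that every interval $J\subset E$ of length at least $(\log n)^{-5}$ contains $n_J\ge cn|J|^\kappa$ eigenvalues. Nearest-neighbor weights on a $d$-dimensional torus with $n^{1/d}$ points per side satisfy this with $E=[-1,1]$ and $\kappa=d$. Indeed, their eigenvalues are the values of the Lipschitz function $d^{-1}\sum_i\cos(2\pi s_i)$ on a regular grid.

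Let the rows of $X$ be i.i.d., with mean zero, covariance $\Sigma_X\succ0$ and finite fourth moments. Write $\Pi_J$ for the spectral projection of $W$ on $J$. The entries of $X^\top\Pi_JX/n_J-\Sigma_X$ have mean zero and variance $O(1/n_J)$. A union bound shows that they are $o_p(1)$ simultaneously for the $O(\log^5n)$ closed dyadic subintervals of $E$ of length at least $(\log n)^{-5}$. These include $E$ itself, which bounds $\|X\|$.

Let $g$ have degree at most $m\le(\log n)^2$, with $\|g\|$ maximal at $x^*$. Choose a dyadic interval $J\ni x^*$ with length between $\varepsilon m^{-2}/2$ and $\varepsilon m^{-2}$. Markov's inequality for polynomials gives $\|g-g(x^*)\|_J\le2\varepsilon\|g\|_E$. For small fixed $\varepsilon$,
\[
\|Tg\|\ge\|\Pi_JXg(x^*)\|-2\varepsilon\|g\|_E\sum_l\|\Pi_JX_l\|\ge c\,n_J^{1/2}\|g\|_E\ge c\,n^{1/2}m^{-\kappa}\|g\|_E .
\]
So Assumption~\ref{a1} holds with probability tending to one.

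\begin{proof}[Proof of Corollary \ref{cor}]
If $0\notin B_1$, a separating hyperplane supplies $v$ and $c_0$ for Theorem~\ref{t1}(i).

If $0$ is interior, choose a polytope in the interior of $B_1$ that has $0$ and $\beta_0$ in its own interior. Take small balls around its vertices, and let $B$ be a slightly shrunken copy of it. Any choice of one point from each ball then has a convex hull containing $B$.

Put $h_n=C\log K/K$, and divide $\I$ into equal cells with length between $h_n/4$ and $h_n/2$. The probability that some product of a ball and a cell contains no source is at most $Ch_n^{-1}\exp(-cKh_n)$. This tends to zero when the constant in $h_n$ is large. Every interval of length $h_n$ in $\I$ contains a cell, so Assumption~\ref{a4} holds with probability tending to one. Apply Theorems~\ref{t1}(ii) and \ref{t2} conditionally on the sources.
\end{proof}

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}\small
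\item Anderson, T.W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. \emph{Proc. Amer. Math. Soc.} 6, 170--176.
\item Aza\"is, J.-M., Gassiat, \'E., Mercadier, C. (2009). The likelihood ratio test for general mixture models with or without structural parameter. \emph{ESAIM Probab. Stat.} 13, 301--327.
\item Beckermann, B., G\"uttel, S., Vandebril, R. (2010). On the convergence of rational Ritz values. \emph{SIAM J. Matrix Anal. Appl.} 31, 1740--1774.
\item Beckermann, B., Townsend, A. (2017). On the singular values of matrices with displacement structure. \emph{SIAM J. Matrix Anal. Appl.} 38, 1227--1248.
\item Bellec, P.C. (2018). Optimal bounds for aggregation of affine estimators. \emph{Ann. Statist.} 46, 30--59.
\item Chakraborty, A., Maity, S. (2026). The statistical cost of adaptation in multi-source transfer learning. arXiv:2605.09471.
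\item Golubev, Y.K., Levit, B.Y., Tsybakov, A.B. (1996). Asymptotically efficient estimation of analytic functions in Gaussian noise. \emph{Bernoulli} 2, 167--181.
\item Hansen, B.E. (2007). Least squares model averaging. \emph{Econometrica} 75, 1175--1189.
\item Hu, X., Zhang, X. (2023). Optimal parameter-transfer learning by semiparametric model averaging. \emph{J. Mach. Learn. Res.} 24.
\item Jiang, F., Li, W., Zhang, X. (2025). Generalized optimal parameter-transfer learning through Mallows-type model averaging. arXiv:2507.14453.
\item Kelejian, H.H., Prucha, I.R. (1998). A generalized spatial two-stage least squares procedure for estimating a spatial autoregressive model with autoregressive disturbances. \emph{J. Real Estate Finance Econ.} 17, 99--121.
\item Lecu\'e, G. (2013). Empirical risk minimization is optimal for the convex aggregation problem. \emph{Bernoulli} 19, 2153--2166.
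\item Lee, L.-F. (2004). Asymptotic distributions of quasi-maximum likelihood estimators for spatial autoregressive models. \emph{Econometrica} 72, 1899--1925.
\item Lorentz, G.G. (1977). Approximation by incomplete polynomials (problems and results). In \emph{Pad\'e and Rational Approximation}, Academic Press.
\item Peng, J. (2025). Mallows-type model averaging: Non-asymptotic analysis and all-subset combination. arXiv:2505.02637.
\item Saff, E.B., Totik, V. (1997). \emph{Logarithmic Potentials with External Fields}. Springer.
\item Shah, P., Bhaskar, B.N., Tang, G., Recht, B. (2012). Linear system identification via atomic norm regularization. \emph{Proc. 51st IEEE Conference on Decision and Control}.
\item Tsybakov, A.B. (2003). Optimal rates of aggregation. In \emph{Learning Theory and Kernel Machines}, Springer, 303--313.
\item Wang, R., Lin, X. (2026). Divide-and-shrink: An efficient and heterogeneity-agnostic approach for transfer estimation using summary statistics. arXiv:2606.08981.
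\item Zhang, X., Liu, C.-A. (2019). Inference after model averaging in linear regression models. \emph{Econometric Theory} 35, 816--841.
\item Zhang, X., Yu, J. (2018). Spatial weights matrix selection and model averaging for spatial autoregressive models. \emph{J. Econometrics} 203, 1--18.
\end{list}

\end{document}
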